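# Non-monotone function estimator and its optimal rate under Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $Y_i=g(Z_i)$, with unobserved stationary Gaussian input, is studied without assuming that $g$ is monotone. Suppose that the spectral density of the input is bounded above and away from zero, and that its autocorrelations are known, infinitely many being nonzero. Suppose that $g$ has at most $k$ monotone pieces, lies in a $\beta$-Hölder ball, and stays at a fixed distance from the even functions. Then the minimax rate for estimating $g$ up to reflection, uniformly on a compact interval, is $n^{-\min(1/2,\,\beta/m)}$, where $m=2k$ for odd $k$ and $m=2k-1$ for even $k$. The bounds match up to constants, except for a factor $\log n$ when $k$ is even and $\beta=k-1/2$. Confidence bands and tests with finite-sample level are given. If $g$ is invertible on a lower tail, the same rate holds with unknown autocorrelations, provided that the first one is bounded away from zero.

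## 1 Introduction and assumptions

### 1.1 Introduction

Consider the model
$$Y_i=g(Z_i),\qquad i=1,\dots,n,\tag{1}$$
where only the $Y_i$ are observed and the transfer function $g$ is to be estimated. Zhang, Politis, Liu and Pan [1] treat strictly increasing $g$. They match sample quantiles of the output with known quantiles of the input, and obtain root-$n$ confidence intervals, bands and a test.

If $g$ is not monotone, quantile matching estimates its increasing rearrangement. With independent input, no method can tell these two functions apart. The following variants of the examples in [1] show why one would like to do so.

**Example 1.** The quality of a product peaks at an unknown value of a material property, and falls at different speeds on the two sides. Then $g$ has two monotone pieces.

**Example 2.** The response of an amplifier may fold back over part of its range, giving three monotone pieces. One wants to detect and measure the fold from the output alone.

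**Example 3.** A Gaussian signal passes through an unknown linear filter and then through a non-invertible sensor. Recovering the sensor is a blind identification problem for a Wiener system.

We show that serial dependence of a Gaussian input makes such problems solvable, and we find the price of giving up monotonicity. For $\beta$-Hölder functions with at most $k$ monotone pieces, and under the assumptions of Section 1.2, the minimax rate in the uniform norm is
$$\psi_n=n^{-\min(1/2,\ \beta/m)},\qquad m=\begin{cases}2k,&k\text{ odd},\\ 2k-1,&k\text{ even}.\end{cases}\tag{2}$$
When $k$ is even and $\beta=k-1/2$, our upper bound has an extra factor $\log n$.

In particular, $k$ bounded derivatives suffice to recover the whole function at the parametric rate. The turning points may be degenerate or arbitrarily close together, and $g$ may have flat stretches. Since $Z$ and $-Z$ have the same law, $g(x)$ cannot be distinguished from $g(-x)$ without a convention.

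Earlier work on (1) with dependent input mostly assumes invertibility. This includes efficient estimation in copula Markov models [2] and blind inversion of Wiener systems [3, 4]. A likelihood algorithm for parametric Wiener models is given in [5]. Dumont and Le Corff [6] prove identifiability and consistency results for one-to-one functions observed with noise. We know of no earlier convergence rate for a nonparametric, non-invertible $g$ in (1).

Our method recovers the level sets $\{g>y\}$ from their moments. Passing from the moments of a union of intervals to polynomials that vanish at its endpoints is classical in the Markov moment problem [7, 8]. Normalizing a difference and passing to a limit, and matching moments in lower bounds, are familiar from finite mixtures [9, 10]. The zero count in Lemma 3 is a simple case of the argument in [11].

Two further observations drive the proof. First, colliding endpoints are hard to locate, but they force $g$ to be flat, and the two effects offset each other. Second, the moments of the level sets depend in a Lipschitz way on the laws of the pairs $(Y_0,Y_h)$, even if no value of the output reveals the input.

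Section 2 treats known autocorrelations and Section 3 unknown ones. Section 4 proves the lower bound, and Section 5 concludes.

### 1.2 Frequently used notations and assumptions

Throughout, $(Z_i)$ is a stationary Gaussian sequence with mean 0, variance 1 and autocorrelations $\rho_h$. The covariance matrix of $(Z_1,\dots,Z_n)$ is $\Sigma_n$, and $n\ge3$. An input that is a known increasing function of such a sequence can be treated by absorbing that function into $g$.

Fix an integer $k\ge1$ and positive numbers $b,\beta,L,\eta$. Put $I=[-b,b]$, $J=[-b-1,b+1]$ and $r=\lceil\beta\rceil-1$.

**Table 1: Frequently used notations**

| Notation | Meaning |
|---|---|
| $\Phi,\ \gamma$ | standard normal distribution function and law |
| $\varphi_\rho(x,z)$ | standard bivariate normal density with correlation $\rho$ |
| $\check g$ | the reflection $x\mapsto g(-x)$ |
| $\lVert g\rVert$ | uniform norm on $I$ |
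| $\ell(g,f)$ | the loss $\min(\lVert g-f\rVert,\lVert g-\check f\rVert)$ |
| $H$ | a half-line $(y,\infty)$ or $(-\infty,y]$ |
| $p_g(H)$ | $P(g(Z_0)\in H)$ |
| $Q_h^g(H,y)$ | $P(g(Z_0)\in H,\ g(Z_h)>y)$ |

**Assumption A1:** $\Sigma_n\le\Lambda\,\mathrm{Id}$ for all $n$, that is, the spectral density is bounded. This implies $\rho_h\to0$ and $\sup_{h\ge1}|\rho_h|<1$.

**Assumption A2:** The $\rho_h$ are known, and infinitely many of them are nonzero.

**Assumption A3:** $\Sigma_n\ge\sigma^2\,\mathrm{Id}$ for all $n$ and some $\sigma>0$. This is used only for the lower bound.

**Assumption B1:** $g$ is continuous, and $\mathbb R$ can be cut into at most $k$ intervals on each of which $g$ is monotone, not necessarily strictly.

**Assumption B2:** On $J$, $|g^{(j)}|\le L$ for $0\le j\le r$, and $|g^{(r)}(x)-g^{(r)}(z)|\le L|x-z|^{\beta-r}$.

**Assumption B3:** $\|g-\check g\|\ge\eta$.

**Assumption B4:** $g(x)<g(z)$ whenever $x<z$ and $x\le-b$.

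For example, a stationary AR(1) input with nonzero coefficient satisfies A1–A3. Let $\mathcal G$ be the class defined by B1 and B2. Its subclasses satisfying B3 and B4 are denoted by $\mathcal G_\eta$ and $\mathcal G_*$ respectively.

In Sections 2 and 3 we take $\beta\le k$. For $\beta>k$ one uses the procedures for $\beta=k$, whose class is larger and has the same $\psi_n$. Define
$$\theta=\begin{cases}0,&k\text{ odd},\\ \min(1,k-\beta),&k\text{ even},\end{cases}\qquad s=\frac{\beta}{k-\theta}\le1 .$$
Put $\psi_n^*=\psi_n\log n$ if $\theta=1/2$, and $\psi_n^*=\psi_n$ otherwise.

For two functions $g,f$ and $\delta\in(0,1]$, set
$$w(H)=\big(\delta+p_g(H)+p_f(H)\big)^\theta,\qquad d_\delta(g,f)=\sum_{h\ge1}2^{-h}\sup_{H,y}\frac{|Q^g_h(H,y)-Q^f_h(H,y)|}{w(H)}.$$
Note that $p_f(H)\le w(H)\le3$.

A *step function* is a function that is almost everywhere equal to a piecewise constant function with finitely many jumps. We identify it with that version. Under B1, $\mathbf 1\{g>y\}$ is a step function with at most $k$ jumps, and $g=y$ at each jump.

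Constants $C$ may change from line to line. They never depend on $n$, on $\delta$, or on the particular members of $\mathcal G$.

## 2 Estimation of transfer function with known dependence

We begin with two lemmas on level sets. Let $a,\tilde a$ be $\{0,1\}$-valued step functions with at most $k$ jumps each, and let $D=a-\tilde a$. Call $c>b+1$ *admissible* if neither function jumps at $\pm c$ and $D=0$ near $\pm c$. Write
$$\|D\|_c=\max_{0\le j\le k}\Big|\int_{-c}^c x^jD(x)\,dx\Big|.$$

**Lemma 1.** *Let $c$ be admissible. Let $q$ and $\tilde q$ be the monic polynomials whose roots are the jumps in $(-c,c)$ of $a$ and of $\tilde a$. Then, with $C=C(c,k)$:*

1. *$|q(x)\tilde q(x)|\le C\|D\|_c^2$ at every $x\in(-c,c)$ that is not a jump and has $D(x)\ne0$.*
2. *$|\int_{-c}^c vD|\le C\|D\|_c\,\|v\|_{C^k[-c,c]}$ for every $v\in C^k[-c,c]$.*

*Proof.* Within $(-c,c)$, list the upward jumps of $a$ and the downward jumps of $\tilde a$ as $u_1,\dots,u_l$. List the remaining jumps as $v_1,v_2,\dots$. Since $D$ vanishes at both ends, the two lists have the same length $l\le k$, and
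$$D(x)=\sum_{i=1}^l\big(\mathbf 1\{x>u_i\}-\mathbf 1\{x>v_i\}\big),\qquad j\int_{-c}^c x^{j-1}D=\sum_i v_i^j-\sum_i u_i^j .$$
Put $U(x)=\prod(x-u_i)$ and $V(x)=\prod(x-v_i)$. By Newton's identities, the coefficients of a monic polynomial of degree $l$ are fixed polynomials in the first $l$ power sums of its roots. Hence $|U-V|\le C\|D\|_c$ on $[-c,c]$.

If $D(x)=\pm1$, the numbers of roots of $U$ and of $V$ to the right of $x$ differ by one. So $U(x)$ and $V(x)$ have opposite signs, and $|U(x)|+|V(x)|\le C\|D\|_c$. Since $UV=q\tilde q$, part 1 follows.

For part 2, Newton interpolation at the roots of $q$ gives $v=P+qv_1$. Here $P$ is a polynomial of degree less than $k$, and its coefficients and $\sup|v_1|$ are at most $C\|v\|_{C^k}$. We have $D\ge0$ where $a=1$, and $D\le0$ where $a=0$. So $qD$ has constant sign on $(-c,c)$, and $\int|qD|=|\int qD|\le C\|D\|_c$. ∎

**Lemma 2.** *Let $g,f\in\mathcal G$ and $x\in I$, with $g(x)\ne f(x)$. Put $y=(g(x)+f(x))/2$, $a=\mathbf 1\{g>y\}$ and $\tilde a=\mathbf 1\{f>y\}$, and let $c$ be admissible. Suppose that both half-lines $H$ with endpoint $y$ satisfy*
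$$\max\big\{\|D\|_c,\ |p_g(H)-p_f(H)|\big\}\le\kappa\,w(H).$$
*Then $|g(x)-f(x)|\le C(\kappa^s+\delta^\beta)$, with $C=C(b,c,k,\beta,L)$.*

*Proof.* By Lemma 1, after exchanging $g$ and $f$ if necessary, $|q(x)|\le C\|D\|_c$. Divide the distances from $x$ to the jumps of $a$ in $J$ by the length of $J$. Pad this list with ones to obtain $0<e_1\le\dots\le e_k\le1$. The other roots of $q$ are at distance at least 1 from $x$, so for both $H$,
$$e_1\cdots e_k\le C\kappa\,w(H).\tag{3}$$

We claim that
$$|g(x)-y|\le Ce_1\cdots e_r\,e_{r+1}^{\beta-r}.\tag{4}$$
If $J$ contains at most $r$ jumps, this is the remainder formula for interpolating $g-y$ at these zeros. Otherwise, interpolate at the $r$ nearest jumps. By Rolle's theorem, $(g-y)^{(r)}$ has a zero within $Ce_{r+1}$ of $x$. By B2, the derivative in the remainder is then at most $Ce_{r+1}^{\beta-r}$, which proves (4).

The average $t^{-1}\int_0^t\log e_{\lceil u\rceil}\,du$ is nondecreasing in $t$, and $\beta\le k-\theta$. So (4) gives
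$$|g(x)-y|\le C\min\Big\{e_k^\beta,\ \big(e_1\cdots e_{k-1}e_k^{1-\theta}\big)^s\Big\}.$$
We may therefore assume $e_k>\delta$, and it remains to prove
$$e_1\cdots e_{k-1}e_k^{1-\theta}\le C\kappa.\tag{5}$$

For odd $k$, this is (3). Let $k$ be even. Then one of the two half-lines has $p_g(H)\le Ce_k$. Indeed, if $J$ contains fewer than $k$ jumps, then $e_k=1$. If it contains $k$ jumps, then $a$ has the same value before the first jump and after the last, so one of the two level sets lies between them.

For this $H$, put $t=\delta+p_g(H)+p_f(H)$. The hypothesis gives $t\le C_1e_k+\kappa t^\theta$, with $C_1\ge1$. If $t\le2C_1e_k$, then (5) follows from (3). Otherwise $e_k^{1-\theta}\le t^{1-\theta}\le2\kappa$, which also gives (5). ∎

### 2.1 Identification of transfer function

For step functions, write $B_\rho(a,\tilde a)=\iint a(x)\tilde a(z)\varphi_\rho(x,z)\,dx\,dz$.

A *point distribution* is a finite linear combination of point masses and their derivatives. Its even and odd parts are denoted by $\mu^+$ and $\mu^-$. For two point distributions, put $\langle\mu,\tilde\mu\rangle_\rho=(\mu\otimes\tilde\mu)(\varphi_\rho)$. This form is symmetric, and real analytic in $\rho\in(-1,1)$.

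The derivative $\partial a$ of a step function is a point distribution. Plackett's identity [12] says that the $\rho$-derivative of the probability of $(x,\infty)\times(z,\infty)$ is $\varphi_\rho(x,z)$. By bilinearity,
$$\frac{d}{d\rho}B_\rho(a,\tilde a)=\langle\partial a,\partial\tilde a\rangle_\rho.\tag{6}$$

We use the formula
$$\varphi_\rho(x,z)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(x-z)^2}{4(1-\rho)}-\frac{(x+z)^2}{4(1+\rho)}\Big).$$
A *term* is a function $T(\rho)=R(\rho)\varphi_\rho(x,z)$, where $R$ is a nonzero real rational function. Its *degree* is the degree of $R$, and its *type* is the pair $((x-z)^2,(x+z)^2)$. Its logarithmic derivative is the rational function
$$\frac{T'}{T}=\frac{R'}R+\frac{\rho}{1-\rho^2}-\frac{(x-z)^2}{4(1-\rho)^2}+\frac{(x+z)^2}{4(1+\rho)^2}.\tag{7}$$
If $S=T_1+\dots+T_N$ and $\lambda_i=T_i'/T_i$, then
$$T_1\,(S/T_1)'=S'-\lambda_1S=\sum_{i\ge2}(\lambda_i-\lambda_1)T_i.\tag{8}$$

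**Lemma 3.** *A nonempty sum of terms of distinct types is not identically zero. For any sum of $N$ terms that is not identically zero, the number of zeros in $(-1,1)$ is bounded in terms of $N$ and the degrees.*

*Proof.* Both claims are clear for one term, and we use induction through (8).

The function $R'/R$ has only simple poles. So if the types of $T_i$ and $T_1$ differ, $\lambda_i-\lambda_1$ has a double pole at $1$ or $-1$ and is nonzero. This gives the first claim.

For the second, if (8) vanishes identically, then $S$ is a constant multiple of $T_1$. Otherwise, apply Rolle's theorem to $S/T_1$ on each interval between the zeros and poles of the rational coefficients. ∎

**Lemma 4.** *Let $\mu,\tilde\mu$ be point distributions with $\langle\mu,\tilde\mu\rangle_\rho=0$ for all $\rho$. Then one of $\mu^+,\tilde\mu^+$ is zero, and one of $\mu^-,\tilde\mu^-$ is zero.*

*Proof.* Since $\varphi_\rho(-x,-z)=\varphi_\rho(x,z)$, parts of opposite parity pair to zero. Since $\varphi_{-\rho}(x,z)=\varphi_\rho(x,-z)$, the pairing of the even parts is even in $\rho$, and that of the odd parts is odd. So each vanishes. It suffices to show that two nonzero point distributions $\mu,\tilde\mu$ of the same parity have a nonzero pairing.

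Write the pairing as $\sum R_{x,z}(\rho)\varphi_\rho(x,z)$, summed over the product of the supports. Let $x_0,z_0\ge0$ be the largest points of the two supports. The points of the same type as $(x_0,z_0)$ are $\pm(x_0,z_0)$ and $\pm(z_0,x_0)$. The latter lie in the product of the supports only if $x_0=z_0$. The points $\pm(x_0,z_0)$ contribute equally, by parity. By Lemma 3, it is enough to show that $R_{x_0,z_0}\ne0$.

Let $\rho\to-1$ and put $t=1/(4(1+\rho))$. If $x_0+z_0>0$, then at $(x_0,z_0)$,
$$\partial_x^i\partial_z^j\varphi_\rho/\varphi_\rho\sim\big(-2t(x_0+z_0)\big)^{i+j}.$$
So the contribution of the highest derivatives in $\mu$ at $x_0$ and in $\tilde\mu$ at $z_0$ dominates.

If $x_0=z_0=0$, the same ratio is $O(t^{(i+j)/2})$, and it is asymptotic to $(-t)^l(2l)!/l!$ when $i+j=2l$. The two highest orders have equal parity, so their contribution dominates again. ∎

We state identifiability for a class large enough to contain the limits used later.

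**Theorem 1.** *Suppose A1 and A2. Let $g,f:\mathbb R\to[-\infty,\infty]$, with $g$ finite, continuous and nonconstant on some interval. Let $\mathcal Y\subset\mathbb R$ be dense, and suppose that $a_y=\mathbf 1\{g>y\}$ and $\tilde a_y=\mathbf 1\{f>y\}$ are step functions for $y\in\mathcal Y$. If*
$$B_{\rho_h}(a_y,a_{y'})=B_{\rho_h}(\tilde a_y,\tilde a_{y'})\qquad\text{for all }h\ge1\text{ and }y,y'\in\mathcal Y,$$
*then $f=g$ almost everywhere or $f=\check g$ almost everywhere.*

*Proof.* The $\rho_h$ accumulate at 0, so by analyticity the equality holds for all $\rho$. At $\rho=0$ it gives $\gamma(g>y)=\gamma(f>y)$.

For finitely many coefficients $t_y$, put $\mu=\sum t_y\partial a_y$ and $\tilde\mu=\sum t_y\partial\tilde a_y$. By (6), $\langle\mu-\tilde\mu,\mu+\tilde\mu\rangle_\rho=0$. Lemma 4 gives $\mu^+=\pm\tilde\mu^+$ and $\mu^-=\pm\tilde\mu^-$. A vector space is not the union of two proper subspaces, so each of the two signs can be chosen independently of the coefficients.

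Reflecting $f$ changes the sign of $\tilde\mu^+$ and preserves $\tilde\mu^-$. We may thus assume that the two signs agree.

If both are negative, then $a_y+\tilde a_y$ is constant. Hence $\gamma(g>y)=1/2$ whenever $a_y$ is nonconstant. This is impossible, because $\gamma(g>y)$ is strictly decreasing on an interval of levels.

So both signs are positive, and $a_y-\tilde a_y$ is constant. Its mean is zero, so $a_y=\tilde a_y$ for all $y\in\mathcal Y$. ∎

### 2.2 Stability

The next lemma shows that jumps escaping to infinity cannot hide a change in a bounded region.

**Lemma 5.** *Fix $N$. Let $G_\nu$ be functions on $(-1,1)$ with $G_\nu'=M_\nu+E_\nu$, where $M_\nu$ and $E_\nu$ are linear combinations of at most $N$ functions $\rho\mapsto\varphi_\rho(x,z)$. The coefficients and points may depend on $\nu$. Suppose that:*

- *all points $(x,z)$ occurring in $E_\nu$ tend to infinity;*
- *$M_\nu$ converges to a real analytic function $M$, locally uniformly with all derivatives;*
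- *$G_\nu(\rho)\to0$ for infinitely many $\rho$.*

*Then $M\equiv0$.*

*Proof.* By Lemma 3, the derivatives $G_\nu^{(j)}$, $1\le j\le N+2$, have boundedly many sign changes. Pass to a subsequence along which these points converge. Choose two values of $\rho$ at which $G_\nu\to0$, such that the closed interval between them contains none of the limits.

For large $\nu$, the functions $G_\nu,\dots,G_\nu^{(N+1)}$ are monotone on this interval. So $G_\nu\to0$ uniformly there. A monotone derivative lies between the left and right difference quotients, so inductively $G_\nu^{(j)}\to0$ locally uniformly in the interior, for $j\le N+1$. Hence $E_\nu\to-M$ in $C^N$ on a smaller interval.

Take one term of $E_\nu$, with rational coefficient $R_\nu$. By (7), its logarithmic derivative has the form
$$\lambda_\nu=\frac{R_\nu'}{R_\nu}+\frac\rho{1-\rho^2}+A_\nu\Big(\frac{1-t_\nu}{(1+\rho)^2}-\frac{t_\nu}{(1-\rho)^2}\Big),\qquad A_\nu\to\infty,\quad t_\nu\in[0,1].$$
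Pass to a subsequence along which $t_\nu$ converges, and the zeros and poles of $R_\nu$ converge on the Riemann sphere. Shrink the interval to avoid these limits and the zeros of the limiting bracket. On the new interval $R_\nu'/R_\nu$ is bounded with all derivatives, so $1/\lambda_\nu\to0$ with all derivatives.

Therefore $E_\nu-E_\nu'/\lambda_\nu\to-M$ in $C^{N-1}$. By (8), this function has at least one term fewer. Its terms have bounded degrees, and their points still tend to infinity. After at most $N$ repetitions we find that $M=0$ on an interval, and hence everywhere. ∎

**Theorem 2.** *Suppose A1 and A2. There is a constant $C$ such that, for all $g\in\mathcal G_\eta$, $f\in\mathcal G$ and $\delta\in(0,1]$,*
$$\ell(g,f)\le C\big(d_\delta(g,f)^s+\delta^\beta\big).$$

*Proof.* Otherwise there are $g_\nu,f_\nu,\delta_\nu$ such that, with $d_\nu=d_{\delta_\nu}(g_\nu,f_\nu)$,
$$\ell(g_\nu,f_\nu)>\nu\,(d_\nu^s+\delta_\nu^\beta).\tag{9}$$
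Since $\ell\le2L$, we have $d_\nu\to0$. We pass to subsequences freely.

*Step 1: a reference level.* Apply Helly's selection theorem to $\arctan g_\nu$ and $\arctan f_\nu$, and the Arzelà–Ascoli theorem on $J$. We get $g_\nu\to g$ and $f_\nu\to f$, pointwise in $[-\infty,\infty]$ and uniformly on $J$. The limit $g$ satisfies B3.

Let $\mathcal Y$ be the set of $y$ with $\gamma(g=y)=\gamma(f=y)=0$. Its complement is countable. For $y\in\mathcal Y$ the level indicators converge almost everywhere, so their limits are step functions. Since $d_\nu\to0$, Theorem 1 applies. After reflecting all $f_\nu$ if necessary, which preserves (9), we have $f=g$ almost everywhere.

Choose $x\in I$ with $g(x)\ne g(-x)$. For $y$ strictly between these two values, $\mathbf 1\{g>y\}$ is not even, and $\gamma(g>y)$ is strictly decreasing in $y$. Fix such a level $y_0\in\mathcal Y$ with $\gamma(g>y_0)\ne1/2$, and put $A=\mathbf 1\{g>y_0\}$. Neither $A-\check A$ nor $A+\check A$ is constant, so both parts of $\partial A$ are nonzero. By Lemma 4, for every point distribution $\mu$,
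$$\langle\mu,\partial A\rangle_\rho\equiv0\quad\Longrightarrow\quad\mu=0.\tag{10}$$

*Step 2: the level of largest error.* Let $x_\nu\in I$ maximize $|g_\nu-f_\nu|$, and let $y_\nu$ be the midpoint of $g_\nu(x_\nu)$ and $f_\nu(x_\nu)$. Put $H_0=(y_0,\infty)$, and let $H_1$ be either half-line with endpoint $y_\nu$. Suppressing $\nu$, write
$$a_i=\mathbf 1\{g_\nu\in H_i\},\qquad\tilde a_i=\mathbf 1\{f_\nu\in H_i\},\qquad D_i=a_i-\tilde a_i\qquad(i=0,1).$$
By the definition of $d_\nu$,
$$|B_{\rho_h}(a_i,a_0)-B_{\rho_h}(\tilde a_i,\tilde a_0)|\le2^hd_\nu\,w(H_i).\tag{11}$$

We may assume that all jumps converge in $[-\infty,\infty]$ and that the four indicators converge almost everywhere. Both $a_0$ and $\tilde a_0$ tend to $A$. By (11) and analyticity, the limit $\bar D$ of $D_1$ satisfies $B_\rho(\bar D,A)\equiv0$. By (6) and (10), $\bar D$ is constant. Taking $\rho=0$ shows that $\bar D=0$.

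Fix $c>b+1$ such that all finite limits of jumps lie in $(-c+1,c-1)$. For large $\nu$ there is no jump in $\{c-1\le|x|\le c+1\}$, and $D_0,D_1$ vanish there. So $c$ is admissible. Put $\epsilon_i=\|D_i\|_c$.

*Step 3: the moment bound.* We prove, first for $i=0$ and then for $i=1$, that
$$\epsilon_i=O\big(d_\nu w(H_i)\big).\tag{12}$$
If this fails, then $d_\nu w(H_i)/\epsilon_i\to0$ along a subsequence.

By part 2 of Lemma 1, the functionals $v\mapsto\epsilon_i^{-1}\int_{-c}^cvD_i$ are bounded on $C^k[-c,c]$. Let $\mu$ be a weak-star limit. It is nonzero, because one of its moments is $\pm1$. It is supported on the limits of the jumps, because $D_i$ eventually vanishes on every compact set that avoids them. Thus $\mu$ is a nonzero point distribution, and so is $\partial\mu$.

Put
$$G_\nu(\rho)=\epsilon_i^{-1}\big(B_\rho(a_i,a_0)-B_\rho(\tilde a_i,\tilde a_0)\big).$$
By (11), $G_\nu(\rho_h)\to0$ for every $h$. Let $\partial_c$ denote the derivative restricted to $(-c,c)$. By (6), $G_\nu'=M_\nu+E_\nu$, where $E_\nu$ collects the pairs of jumps with at least one member outside $(-c,c)$, and
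$$M_\nu=\epsilon_i^{-1}\langle\partial_cD_i,\partial_ca_0\rangle_\rho+\epsilon_i^{-1}\langle\partial_c\tilde a_i,\partial_cD_0\rangle_\rho.\tag{13}$$
Each of $M_\nu$ and $E_\nu$ has at most $2k^2$ terms, and the points of $E_\nu$ tend to infinity.

The first summand of (13) converges to $\langle\partial\mu,\partial A\rangle_\rho$, locally uniformly with all derivatives. Indeed, $\partial_cD_i(v)=-\int_{-c}^cv'D_i$, the jumps of $a_0$ converge, and bounded weak-star convergence is uniform on compact sets of test functions.

If $i=0$, the second summand has the same limit. Lemma 5 and (10) give $\partial\mu=0$, a contradiction. Hence $\epsilon_0=O(d_\nu)$.

Now let $i=1$. For smooth $v$, integration by parts gives
$$|\partial_c\tilde a_1(v)|=\Big|[\tilde a_1v]_{-c}^c-\int_{-c}^c\tilde a_1v'\Big|\le C\,p_{f_\nu}(H_1)\,\|v\|_{C^1[-c,c]}.$$
For the boundary values we used that $\tilde a_1$ is constant on $[c,c+1]$ and on $[-c-1,-c]$. Combine this with part 2 of Lemma 1 for $D_0$. The second summand of (13), and each of its derivatives, is then locally uniformly
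$$O\big(\epsilon_0\,p_{f_\nu}(H_1)/\epsilon_1\big)=O\big(d_\nu w(H_1)/\epsilon_1\big)=o(1).$$
Lemma 5 and (10) again give a contradiction. This proves (12).

*Step 4.* The bound (12) holds for both choices of $H_1$. Letting $y\to-\infty$ in $Q_1(H_1,y)$ also gives $|p_{g_\nu}(H_1)-p_{f_\nu}(H_1)|\le2d_\nu w(H_1)$. Lemma 2 now yields $\|g_\nu-f_\nu\|=O(d_\nu^s+\delta_\nu^\beta)$, contradicting (9). ∎

### 2.3 Estimation of transfer function

Put $\delta_n=n^{-1/m}$ and
$$\widehat Q_h(H,y)=\frac1n\sum_{i=1}^{n-h}\mathbf 1\{Y_i\in H,\ Y_{i+h}>y\},$$
where an empty sum is zero. For a candidate $f$, define
$$S_{n,h}(f)=\sup_{H,y}\frac{|\widehat Q_h(H,y)-Q_h^f(H,y)|}{(\delta_n+p_f(H))^\theta},\qquad S_n(f)=\sum_{h\ge1}2^{-h}S_{n,h}(f).$$
Let $\widehat g$ minimize $S_n$ over $\mathcal G$ up to an error $1/n$. It does not depend on $\eta$. The criterion is jointly Borel in the data and in $f\in C(\mathbb R)$, so a universally measurable choice exists [14, Proposition 7.50]. By the triangle inequality,
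$$d_{\delta_n}(g,f)\le S_n(g)+S_n(f).\tag{14}$$

**Lemma 6.** *Suppose A1, and let the true function $g$ satisfy B1. Then $E\,S_{n,h}(g)\le Ch\kappa_n$, where*
$$\kappa_n=n^{-1/2}\sum_{j\ge0:\ 2^{-j}\ge\delta_n}2^{j(\theta-1/2)}.$$
*The constant depends only on $k$ and an upper bound for $\Lambda/(1-|\rho_h|)$. In particular, $E\,S_n(g)\le C\kappa_n$.*

*Proof.* We use the following inequality of Chen, Dafnis and Paouris [13, Theorem 1]. Let $X_1,\dots,X_n$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $p$ times its block diagonal part. Then $E\prod F_i(X_i)\le\prod(EF_i(X_i)^p)^{1/p}$ for nonnegative measurable $F_i$.

By A1, this applies to $X_i=(Z_i,Z_{i+h})$ with $p=2\Lambda/(1-|\rho_h|)$. For a Borel set $U\subset\mathbb R^2$, put $W(U)=\sum_{i=1}^n(\mathbf 1_U(X_i)-P(X_0\in U))$. We obtain
$$Ee^{tW(U)}\le\exp\big(npt^2P(X_0\in U)\big),\qquad|t|\le1/p.$$
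Hence, for $N$ sets of probability at most $u$,
$$E\max|W(U)|\le C\big(\sqrt{nu\log2N}+\log2N\big).\tag{15}$$

Fix a Borel set $V\subset\mathbb R$ with $\gamma(V)\le u$, and restrict the law of $X_0$ to $V\times\mathbb R$. Cut each marginal of this measure into $2^l$ parts of equal mass, using nested grids. There are at most $(2^l+1)^2$ lower-left quadrants at level $l$. Each differs from a quadrant at level $l-1$ by a set of mass at most $2^{1-l}u$.

Sum (15) over $l\le\lceil\log_2n\rceil$, and bracket an arbitrary quadrant between two quadrants of the last level. A rectangle is a signed sum of four quadrants, so
$$E\sup_{U\text{ rectangle}}\big|W\big(U\cap(V\times\mathbb R)\big)\big|\le C\big(\sqrt{nu}+\log^2n\big).\tag{16}$$

For half-lines of one orientation, the sets $g^{-1}(H)$ are nested. So those with $p_g(H)\le2^{-j}$ lie in one set $V$ with $\gamma(V)\le2^{-j}$. Moreover, $g^{-1}(H)\times\{g>y\}$ is a disjoint union of at most $k^2$ rectangles.

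Assign to $H$ the largest $j$ with $2^{-j}\ge\max(\delta_n,p_g(H))$. Then $\delta_n+p_g(H)\ge2^{-j-1}$, and (16) gives
$$E\,S_{n,h}(g)\le C\sum_{j\ge0:\ 2^{-j}\ge\delta_n}2^{j\theta}\Big(\sqrt{2^{-j}/n}+\frac{\log^2n+h}{n}\Big).$$
The term $h/n$ accounts for the missing pairs. Since $\delta_n\ge n^{-1/2}$, the right side is at most $Ch\kappa_n$. ∎

**Theorem 3.** *Suppose A1 and A2. Then*
$$\sup_{g\in\mathcal G_\eta}E\,\ell(\widehat g,g)\le C\psi_n^*.$$

*Proof.* By (14), $d_{\delta_n}(g,\widehat g)\le2S_n(g)+1/n$. Theorem 2, Lemma 6 and Jensen's inequality bound the risk by $C(\kappa_n^s+\delta_n^\beta)$. We have $\delta_n^\beta\le\psi_n$. For $\kappa_n^s$ there are four cases.

- If $k$ is odd, then $\kappa_n\asymp n^{-1/2}$ and $s=\beta/k$.
- If $k$ is even and $\beta<k-1/2$, then $\theta>1/2$ and $\kappa_n\asymp n^{-1/2}\delta_n^{1/2-\theta}=\delta_n^{k-\theta}$.
- If $k$ is even and $\beta>k-1/2$, then $s=1$ and $\kappa_n\asymp n^{-1/2}$.
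- If $k$ is even and $\beta=k-1/2$, then $s=1$ and $\kappa_n\asymp n^{-1/2}\log n$.

In each case $\kappa_n^s\le C\psi_n^*$. ∎

Fix $\alpha\in(0,1)$. Let $t_n$ be the supremum, over $f\in\mathcal G$, of the $(1-\alpha)$-quantile of $S_n(f)$ when $f$ is the true function. This number is determined by the known input law, and $t_n\le C\kappa_n/\alpha$ by Lemma 6. Define
$$\mathcal C_n=\{f\in\mathcal G:\ S_n(f)\le t_n\}.$$
To remove the reflection, fix $x_*\in I$ and call $f$ *oriented* if $f(x_*)\ge f(-x_*)$.

**Corollary 1 (Confidence band within an interval).** *Suppose A1 and A2. For $x\in I$, let $g_-(x)$ and $g_+(x)$ be the infimum and supremum of $f(x)$ over the oriented members of $\mathcal C_n$. For every $n$ and every oriented $g\in\mathcal G$, with probability at least $1-\alpha$,*
$$g_-(x)\le g(x)\le g_+(x)\qquad\text{for all }x\in I.$$
*If $g(x_*)-g(-x_*)\ge\eta$, then with probability at least $1-\alpha$ the band both covers $g$ and has width at most $C\psi_n^*$.*

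*Proof.* The event $g\in\mathcal C_n$ has probability at least $1-\alpha$ and implies coverage. For the second claim, on this event (14) and Theorem 2 give $\ell(g,f)\le C\psi_n^*$ for all $f\in\mathcal C_n$. If $f$ is oriented, then $\|g-\check f\|\ge\eta/2$. So $\|g-f\|=\ell(g,f)$ once $C\psi_n^*<\eta/2$. For the remaining $n$, the width is at most $2L$. ∎

### 2.4 Testing

Let $\mathcal G_0\subset\mathcal G$ be a null hypothesis. It may consist of one expected transfer function, as in [1]. It may also consist of all monotone members of $\mathcal G$, which gives a test of monotonicity. Reject when $\mathcal C_n\cap\mathcal G_0$ is empty.

**Corollary 2.** *Suppose A1 and A2. The test has level at most $\alpha$ for every $n$. If $g\in\mathcal G_\eta$ and $\ell(g,f)\ge t\psi_n^*$ for all $f\in\mathcal G_0$, its power is at least $1-C/t$.*

*Proof.* The level follows from $P(g\in\mathcal C_n)\ge1-\alpha$. Under the alternative, acceptance implies
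$$t\psi_n^*\le C\big((S_n(g)+t_n)^s+\delta_n^\beta\big),$$
by (14) and Theorem 2. The right side has mean at most $C\psi_n^*$, and Markov's inequality applies. ∎

## 3 Estimation with unknown dependence

Under B4, small values of the output reveal the input. Assumptions A2 and B3 can then be dropped, and there is no reflection ambiguity. This also covers finite moving averages, such as the one simulated in [1].

Let $\mathcal R$ be a compact subset of $(-1,1)\setminus\{0\}$. Write $S_{n,1}(f,\rho)$ for $S_{n,1}(f)$ computed with $\rho$ in place of $\rho_1$. Let $(\widehat g_*,\widehat\rho)$ minimize it over $\mathcal G_*\times\mathcal R$ up to an error $1/n$.

**Theorem 4.** *Uniformly over $g\in\mathcal G_*$, and over all inputs that satisfy A1 with a given $\Lambda$ and have $\rho_1\in\mathcal R$,*
$$E\|\widehat g_*-g\|\le C\psi_n^*.$$

*Proof.* Write $f=\widehat g_*$, $\rho=\rho_1$, $\delta=\delta_n$ and $\kappa=2S_{n,1}(g,\rho)+1/n$. For a half-line $H$, put $a=\mathbf 1\{g\in H\}$, $\tilde a=\mathbf 1\{f\in H\}$ and $D=a-\tilde a$. As in (14), for all $H$ and $y$,
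$$\big|B_\rho(a,\mathbf 1\{g>y\})-B_{\widehat\rho}(\tilde a,\mathbf 1\{f>y\})\big|\le\kappa w(H).\tag{17}$$
In particular, $|p_g(H)-p_f(H)|\le\kappa w(H)$.

We show that $\|f-g\|\le C(\kappa^s+\delta^\beta)$. Lemma 6 and the computation in Theorem 3 then finish the proof. Since $\|f-g\|\le2L$, we may assume that $\kappa$ is below any fixed constant.

*Step 1: the lower tail.* Let $x\in K=[-b-2,-b-1]$ and $A_x=\mathbf 1_{(x,\infty)}$. By B4, $\mathbf 1\{g>g(x)\}=A_x$. Also $\gamma(f\le g(x))=\Phi(x)+O(\kappa)$, which lies strictly between 0 and $\Phi(-b)$. So B4 for $f$ gives $\mathbf 1\{f>g(x)\}=A_{\tilde x}$, with $|\tilde x-x|\le C\kappa$.

Use this level in both arguments of (17). By (6), and because $\varphi_\rho(x,x)$ is bounded below for $\rho$ in the convex hull of $\mathcal R$, we get $|\widehat\rho-\rho|\le C\kappa$.

The conditional probability $\Phi((\rho z-x)/\sqrt{1-\rho^2})$ has derivatives in $x$ and $\rho$ that are bounded uniformly in $z$, for $x$ near $K$ and $\rho$ near $\mathcal R$. Hence
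$$|B_{\widehat\rho}(\tilde a,A_{\tilde x})-B_\rho(\tilde a,A_x)|\le C\kappa\,p_f(H).$$
Together with (17), this gives
$$\sup_{x\in K}|B_\rho(D,A_x)|\le C\kappa w(H).\tag{18}$$

*Step 2: weighted moments.* Fix a nonzero smooth function $\omega_0\ge0$ supported in $K$, and put $t=1-\rho^2$. Integrate $B_\rho(D,A_x)$ against the derivative of
$$(-t/\rho)^j\,e^{x^2/(2t)}\,\omega_0^{(j)}(x).$$
Integration by parts and (18) give, for $0\le j\le k$,
$$\Big|\int_{\mathbb R}z^j\,\Omega(z)D(z)\,dz\Big|\le C\kappa w(H),\qquad\Omega(z)=e^{-z^2/(2t)}\int\omega_0(x)e^{\rho zx/t}\,dx>0.\tag{19}$$

*Step 3: localization.* The functions $a$ and $\tilde a$ have at most $2k$ jumps in total. So for some $c\in\{b+3,b+6,\dots,b+3(2k+1)\}$ there is no jump in $\{c-1\le|z|\le c+1\}$.

Let $q$ be the monic polynomial whose roots are the jumps of $a$ in $(-c,c)$. Let $q_\infty(z)=\prod(1-z/z_i)$, over the other jumps $z_i$ of $a$. Then $qq_\infty$ has degree at most $k$ and bounded coefficients, and $qq_\infty D$ has constant sign on $\mathbb R$. By (19), $\int|qq_\infty D|\,\Omega\le C\kappa w(H)$.

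Let $v\in C^k$ be supported in $[-c-\frac12,c+\frac12]$, where $\Omega q_\infty$ is bounded below. Interpolation at the roots of $q$ gives $v/(\Omega q_\infty)=P+qv_1$ on $\mathbb R$, the left side being extended by zero. Here $\deg P<\deg q$, and the coefficients of $P$ and $\sup_{\mathbb R}|v_1|$ are at most $C\|v\|_{C^k}$. Multiplying by $\Omega q_\infty D$ and integrating gives
$$\Big|\int vD\Big|\le C\kappa w(H)\,\|v\|_{C^k}.$$

Take for $v$ a bump function near $c$ or near $-c$. Since $D$ is a constant integer there and $\kappa$ is small, this constant is zero. So $c$ is admissible. Next take $v(z)=z^j$ times a cutoff equal to 1 on $[-c,c]$. This gives $\|D\|_c\le C\kappa w(H)$. As $H$ was arbitrary, Lemma 2 applies at every $x\in I$ with $f(x)\ne g(x)$. ∎

## 4 Optimality of the rate

**Theorem 5.** *Suppose A3, and let $k\ge1$ and $\beta>0$. There are $\eta_0=\eta_0(b,\beta,L)>0$ and $c_0>0$ such that, for $\eta\le\eta_0$ and all large $n$,*
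$$\inf_{\tilde g}\ \sup_{g\in\mathcal G_\eta\cap\mathcal G_*}P\big(\ell(\tilde g,g)\ge c_0\psi_n\big)\ge\frac14 .$$
*The infimum is over all estimators, including those that know the input law.*

*Proof.* The loss $\ell$ is a pseudometric. By the two-point method and Pinsker's inequality [15, Chapter 2], it suffices to find two members of the class at distance of order $\psi_n$ whose output laws have Kullback–Leibler divergence at most $1/2$.

If $\beta\ge m/2$, take $\lambda x$ and $\lambda(x+\sigma/\sqrt n)$, with a small fixed $\lambda>0$. By A3, the divergence is at most $1/2$. From now on let $\beta<m/2$.

*Step 1: two profiles.* For $v\in[0,1]$, put
$$\Pi_v(x)=\prod_{i=1}^k\Big(x-i-(-1)^{i+1}\,\frac{v-1/2}{2}\Big).$$
By the implicit function theorem, there is $\tau=\tau(k)>0$ such that, for $|t|\le\tau$, the polynomial $\Pi_v-t$ has simple real roots $x_i(v,t)$. They are smooth in $(v,t)$ and satisfy
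$$|x_i-i|\le\tfrac13,\qquad\tfrac14\le(-1)^{i+1}\partial_vx_i\le1,\qquad\partial_tx_i\ne0.$$
Only the constant coefficient depends on $t$. So Newton's identities give, for every $v$,
$$\sum_ix_i(v,\tau)^j-\sum_ix_i(v,-\tau)^j=\begin{cases}0,&j<k,\\2k\tau,&j=k.\end{cases}\tag{20}$$

Define continuous functions $u_\pm:\mathbb R\to[0,1]$ by
$$u_\pm\big(x_i(v,\pm(-1)^i\tau)\big)=v,\qquad 1\le i\le k,\quad 0\le v\le 1,$$
and let them be constant on each remaining interval. Each starts at 0 and makes $k$ passages between 0 and 1, and $u_+\ne u_-$. For $0\le v<1$ and almost every $x$,
$$\mathbf 1\{u_+(x)>v\}-\mathbf 1\{u_-(x)>v\}=\sum_i\big(\mathbf 1\{x>x_i(v,-\tau)\}-\mathbf 1\{x>x_i(v,\tau)\}\big).\tag{21}$$

Let $\chi$ be a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Then $\chi\circ u_\pm$ is smooth. For small $\delta$, put
$$f_\pm(x)=-\lambda\,(-x-b/2)_+^{r+1}+\lambda_1\delta^\beta\,\chi\big(u_\pm(x/\delta)\big).$$
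Choose $\lambda$ and $\lambda_1$, independently of $\delta$, so that each summand satisfies B2 with constant $L/2$.

Then $f_\pm$ satisfy B1, B2 and B4. They satisfy B3 for $\eta\le\lambda(b/2)^{r+1}$. Also $\|f_+-\check f_-\|\ge\lambda(b/2)^{r+1}$, while $\|f_+-f_-\|$ is a positive constant times $\delta^\beta$. So $\ell(f_+,f_-)\asymp\delta^\beta$.

*Step 2: one observation.* Let $X\sim N(z,\sigma^2)$, with distribution function $F$. Put
$$K_z=\max_{1\le j\le k+1}\ \sup_{|x|\le1}|F^{(j)}(x)|,\qquad\omega_z=\min_{|x|\le1}F'(x).$$
The ratio $K_z^2/\omega_z$ is bounded in $z$. Assume $(k+1)\delta\le1/2$. By (21), the survival functions of $u_+(X/\delta)$ and $u_-(X/\delta)$ differ at $v\in[0,1)$ by
$$T(v)=\sum_i\big[F(\delta x_i(v,\tau))-F(\delta x_i(v,-\tau))\big].$$
Expand $F$ at 0 to order $k$. By (20), the polynomial part contributes $2k\tau\delta^kF^{(k)}(0)/k!$, which does not depend on $v$. Therefore, on $[0,1]$,
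$$|T|\le CK_z\delta^k,\qquad|T'|\le CK_z\delta^{k+1}.$$

The laws of $f_+(X)$ and $f_-(X)$ agree on the negative half-line. We parametrize the other values by $v\in[0,1]$. There the laws have three parts.

- At $v=0$ they have atoms of mass at least $\omega_z/C$, because $f_\pm=0$ on $[-b/2,0]$. The masses differ by $|T(0)|$.
- On $0<v<1$ they have densities that are at least $\delta\omega_z/4$ and differ by $|T'(v)|$.
- At $v=1$ they have atoms whose masses differ by $|T(1)|$. For odd $k$, the masses are at least $\omega_z/2$, because $u_\pm(x/\delta)=1$ for $x\ge1/2$. For even $k$, they are at least $\delta\omega_z/3$, because $u_\pm=1$ on $[4/3,5/3]$.

The last part is the source of the parity effect. Adding the three contributions, the chi-square divergence is at most $C\delta^mK_z^2/\omega_z\le C\delta^m$. The Kullback–Leibler divergence obeys the same bound.

*Step 3: the whole sample.* By A3, $(Z_1,\dots,Z_n)$ has the law of $Z^\circ+\sigma\xi$, where $Z^\circ\sim N(0,\Sigma_n-\sigma^2\mathrm{Id})$ and $\xi$ is an independent standard normal vector. Revealing $Z^\circ$ can only increase the divergence. Given $Z^\circ$, the outputs are independent, and Step 2 applies to each of them. So the total divergence is at most $Cn\delta^m$. Take $\delta$ to be a small constant times $n^{-1/m}$. ∎

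**Remark 1.** The number $\eta_0$ does not depend on $k$. Hence, under A3, no polynomial rate is attainable over a Hölder ball if the number of monotone pieces is unrestricted.

## 5 Conclusion

With a dependent Gaussian input, monotonicity in model (1) can be replaced by a bound on the number of monotone pieces. Under A1–A3 and for small $\eta$, Theorems 3 and 5 show that (2) is the minimax rate over $\mathcal G_\eta$, up to reflection. Theorems 4 and 5 give the same rate over $\mathcal G_*$ when the autocorrelations are unknown and $\rho_1\in\mathcal R$. In both settings a gap of $\log n$ remains when $k$ is even and $\beta=k-1/2$.

Within these classes, a single-peaked function as in Example 1 is estimable at rate $n^{-1/2}$ when $\beta>3/2$. A three-piece function as in Example 2 needs $\beta\ge3$.

Several questions are left open. We have not determined the rate near even functions, and we have not treated non-Gaussian dependence or noisy output. The constant in Theorem 2 comes from a compactness argument and is not explicit. The estimators are defined by a nonconvex minimization, for which we give no efficient algorithm.
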